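# The Limits of Tractable Optimality Conditions for the ℓ₂-ℓ₀ Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Necessary optimality conditions for ℓ₀-regularized least squares can be ranked by the number of candidate solutions they leave. This paper bounds that number from below for all conditions of bounded verification cost, whatever their form, assuming the hardness of learning with errors (LWE). On two random models with a unique global minimizer, every tractable condition keeps all strict local minimizers up to a subexponential factor. In a range of dimensions, we determine the logarithm of the best possible reduction to leading order and show that elementary conditions attain it. On an underdetermined model, the single-swap test is asymptotically the most restrictive tractable condition. On a well-conditioned model, so is strict local optimality for the CEL0 relaxation. Finally, under exponential hardness of LWE, we determine the worst-case trade-off between restrictiveness and cost up to a logarithmic factor in the exponent. The proofs modify an instance undetectably so that a prescribed candidate becomes its unique global minimizer.

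**Keywords** ℓ₀-regularized least-squares · CEL0 · Optimality conditions · Number of minimizers · Learning with errors

## 1 Introduction

Many tasks in signal processing and statistics ask for an approximation of a vector $\mathbf y\in\mathbb R^M$ by a few columns of a matrix $\mathbf A\in\mathbb R^{M\times N}$. In penalized form, one minimizes

$$F_0(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2+\lambda\|\mathbf x\|_0,\qquad \mathbf x\in\mathbb R^N, \tag{1}$$

where $\lambda>0$ and $\|\mathbf x\|_0$ is the number of non-zero entries of $\mathbf x$. This function typically has exponentially many strict local minimizers [16]. We ask how many of them an efficient test can discard if it must never discard the solution.

### 1.1 Hardness of (1): A Brief Literature Review

Sparse least squares is NP-hard [15] and hard to approximate [8]. A recent conditional lower bound involves the condition number [14]. Closer to our methods, lattice assumptions yield average-case hardness for sparse regression [11], and for the symmetric perceptron and number partitioning [22].

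These results concern the *search* for a good point. A necessary condition has a different task: it is handed a candidate, and may reject it without producing a better one. Limits on procedures that prune a set of witnesses are known for satisfiability [6], but they do not give the counts studied here.

### 1.2 Necessary Optimality Conditions

The conditions in use come from thresholding algorithms [2,3], from small changes of the support [3,12,21], and from exact continuous relaxations such as CEL0 [5,7,19]. Soubies, Blanc-Féraud and Aubert [20] arranged the main ones into a hierarchy and compared them by counting the strict local minimizers they keep. They described these sets for extreme $\lambda$ and left intermediate $\lambda$ open. They also raised the question of how restrictiveness should be balanced against verification cost.

This leaves open whether some other relaxation, neighbourhood or certificate could be far more selective at a reasonable price. We know of no earlier result that determines this for arbitrary conditions.

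### 1.3 Contributions and Roadmap

Sections 2 and 3 define tractable conditions and two random models. Our contributions are the following.

- We show how to make a prescribed candidate globally optimal by a modification that no efficient test detects (Section 4).
- We deduce a lower bound on the number of points kept by *any* necessary condition. We match it with the swap test in one model and with CEL0 in the other (Section 5).
- We show that, on the worst instance without ties, the best condition of cost $T$ keeps between $2^NT^{-O(\ln N)}$ and $2^NN^{O(1)}/T$ of the $2^N$ candidates (Section 6).

The lower bounds are explicit reductions from LWE. Some assumption is unavoidable, because global optimality is itself a tractable condition if P = NP.

### 1.4 Notations

We write $\mathbb I_N=\{1,\dots,N\}$, $\sigma_{\mathbf x}$ for the support of $\mathbf x$, $\#$ for cardinality and $\mathbf e_i$ for a standard basis vector. The columns of $\mathbf A$ are $\mathbf a_j$, and $\mathbf A_\omega$ keeps those indexed by $\omega$. The closed Euclidean ball is $\mathcal B(\mathbf u,t)$. Asymptotic statements refer to $N\to\infty$, and $N$ is always assumed large. "With high probability" (w.h.p.) means with probability $1-o(1)$. The letter $K$ denotes absolute constants.

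## 2 Tractable Optimality Conditions: Definitions and Known Results

A point $\mathbf x$ is a strict local minimizer of $F_0$ exactly when $\mathbf A_{\sigma_{\mathbf x}}$ has full column rank and $\mathbf x$ solves the least-squares problem on $\sigma_{\mathbf x}$ [16]. We therefore identify such points with their supports. For $\omega\subseteq\mathbb I_N$, let

$$V(\omega)=\lambda\,\#\omega+\min_{\sigma_{\mathbf x}\subseteq\omega}\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2 .$$

Then $\min V=\min F_0$. If $\omega$ is the only minimizer of $V$, then $\mathbf A_\omega$ has full column rank, so $F_0$ has a unique global minimizer, with support $\omega$.

All instances $(\mathbf A,\mathbf y,\lambda)$ below are rational, with at most $N^3$ bits per entry.

**Definition 1 (Necessary condition)** A *condition of cost $T$* is a Boolean circuit $\mathcal C$ with at most $T$ gates that reads an instance and a set $\omega$, and accepts or rejects. It is *necessary* if it accepts $\sigma_{\hat{\mathbf x}}$ whenever $\hat{\mathbf x}$ is the unique global minimizer of $F_0$. A sequence of conditions is *tractable* if $T=N^{O(1)}$. On a given instance, $\#\mathcal C$ is the number of strict local minimizers of $F_0$ accepted by $\mathcal C$.

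Every polynomial-time test is tractable in this sense.

*Remark 1* Ties produce large counts trivially. For generic data with $M<N$ and very small $\lambda$, all $\binom NM$ interpolating supports are optimal. Definition 1 lets a condition break ties freely, and the candidates counted in our lower bounds have pairwise distinct values.

We recall the usual conditions for a strict local minimizer $\mathbf x$ with support $\omega$. Below, $i$ ranges over $\omega$ and $j$ over its complement.

- The point is *L-stationary*, with $L=\|\mathbf A\|^2$, if $|x_i|\ge\sqrt{2\lambda/L}$ and $|\langle\mathbf a_j,\mathbf y-\mathbf A\mathbf x\rangle|\le\sqrt{2\lambda L}$ [20, Lemma 2].
- It is a *strict local minimizer of the CEL0 relaxation* if and only if all the inequalities
$$\|\mathbf a_i\|\,|x_i|\ge\sqrt{2\lambda},\qquad |\langle\mathbf a_j,\mathbf y-\mathbf A\mathbf x\rangle|\le\sqrt{2\lambda}\,\|\mathbf a_j\| \tag{2}$$
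hold strictly [20, Proposition 1 and Theorem 3].
- It is *insertion–deletion optimal* if no insertion or deletion of one index decreases $V$ [21]. It is *swap optimal* if, in addition, no exchange of one index does.
- *Partial support coordinate-wise (CW) optimality* tests one deletion, one insertion and their combination [3]. We use the rule of [20, Remark 3], which picks the most unfavourable index in each inequality of (2).

All these conditions are necessary and tractable. Each one except L-stationarity implies (2), since a violated inequality lets one decrease $F_0$ by changing that coordinate alone.

**Definition 2 (LWE [18])** Let $q=N^5$. Draw $\mathbf s,\mathbf p_1,\dots,\mathbf p_N$ uniformly in $\mathbb Z_q^d$. Let $\chi_1,\dots,\chi_N$ be centered Gaussians of standard deviation $N$, rounded to integers. All draws are independent. We denote by $T_{\rm LWE}(d,N)$ the least size of a circuit whose acceptance probabilities on

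$$\big(\mathbf p_j,\ \langle\mathbf s,\mathbf p_j\rangle+\chi_j \bmod q\big)_{j\in\mathbb I_N}$$

and on a uniform input differ by at least $N^{-2}$.

We use three customary forms of the LWE assumption, each for $d\le N$.

- **(H1), polynomial.** For every $a>0$, $T_{\rm LWE}(d,N)$ is superpolynomial in $N$, uniformly over $d\ge N^a$.
- **(H2), subexponential.** For some $a\in(0,1)$, $T_{\rm LWE}(d,N)\ge2^{d^a}$ whenever $d^a\ge\ln N$.
- **(H3), exponential.** For every $a>0$ there is $\gamma\in(0,1]$ such that $T_{\rm LWE}(d,N)\ge2^{\gamma d}$ whenever $d\ge N^a$.

They are supported by quantum reductions from worst-case lattice problems [17,18].

## 3 Description of the Two Random Models

Both models append $n$ random rows to a simple matrix with $k$ rows. The integer parameters satisfy

$$\ln^2N\le n\le k/\ln^2N,\qquad 1\le d\le n/5, \tag{3}$$

and we set

$$\varepsilon=k^{-2},\qquad \rho=\frac{\sqrt n\;N^{-5d/n}}{40\sqrt{\ln N}}. \tag{4}$$

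Let $\mathbf G^\circ\in\mathbb R^{n\times N}$ have independent standard Gaussian entries. To obtain rational data, replace each entry by the nearest multiple of $2^{-N^2}$ in $[-\ln N,\ln N]$, and call the result $\mathbf G$. The columns of these matrices are $\mathbf g_j^\circ$ and $\mathbf g_j$.

**Model U (underdetermined).** Here $N=k^2$ and $M=k+n$. Split $\mathbb I_N$ into $k$ bins of size $k$, and let $b(j)$ be the bin of $j$. Set

$$\mathbf a_j=(\mathbf e_{b(j)},\varepsilon\mathbf g_j),\qquad \mathbf y=(\mathbf c,\varepsilon\mathbf v).$$

The data $\mathbf c\in[1,2]^k$ and $\mathbf v\in\mathcal B(\mathbf 0,\sqrt{kn})$, and the parameter $\lambda\in[5/k,1/4]$, are deterministic and otherwise arbitrary. The atoms form highly coherent groups. A *selection* is a support with exactly one index in each bin. There are $Z=k^k$ selections.

**Model W (well-conditioned).** Here $N=k$, $M=N+n$ and $\lambda=1/2$. Use the same formulas with $b(j)=j$ and $\mathbf c=(1,\dots,1)$. Draw $\omega^\star\subseteq\mathbb I_N$ uniformly, independently of $\mathbf G^\circ$. Let $\mathbf v$ be $\sum_{j\in\omega^\star}\mathbf g_j$ rounded to the grid $\tau\mathbb Z^n$, where $\tau$ is the largest power of two not exceeding $\rho/\sqrt n$. In this model $\|\mathbf A^T\mathbf A-\mathbf I\|\le N^{-2}$. Every subset of $\mathbb I_N$ is called a *selection*, so $Z=2^N$.

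For a selection $\omega$ in either model, define

$$\mathbf r(\omega)=\mathbf v-\sum_{j\in\omega}c_{b(j)}\mathbf g_j,\qquad \mathbf w(\omega)=(\mathbf I+\varepsilon^2\mathbf G_\omega\mathbf G_\omega^T)^{-1}\mathbf r(\omega).$$

The following facts hold for every draw. They are proved in Appendix B.

**Proposition 1** *Every selection $\omega$ is the support of a strict local minimizer of $F_0$. With $\mathbf r=\mathbf r(\omega)$ and $\mathbf w=\mathbf w(\omega)$,*

$$V(\omega)=\lambda k+\tfrac{\varepsilon^2}{2}\langle\mathbf r,\mathbf w\rangle,\qquad (1-k^{-2})\|\mathbf r\|^2\le\langle\mathbf r,\mathbf w\rangle\le\|\mathbf r\|^2\le9k^3. \tag{5}$$

*In Model U, every insertion into or deletion from a selection strictly increases $V$. For any other set, some insertion or deletion strictly decreases $V$.*

Model U has at most $(eN/M)^M=Z^{1+o(1)}$ strict local minimizers. Thus, in both models, the selections carry the full growth rate of the set of candidates.

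## 4 Making a Candidate Globally Optimal

Passing from one selection to another changes $\mathbf r$ by a subset sum of Gaussian vectors. The next result replaces these vectors, undetectably, by vectors that have no small subset sum. Its proof is in Appendix C.

**Theorem 1 (Undetectable removal of small sums)** *Assume (3). Let $\boldsymbol\Xi\in\mathbb R^{n\times m}$, $m\le N$, have independent Gaussian entries with arbitrary means and with standard deviations in $[1,2]$. There is a random matrix $\boldsymbol\Xi^\dagger$ with the following properties.*

1. *With probability $1-o(1)$, uniformly in the means and variances, each entry of $\boldsymbol\Xi^\dagger$ lies within $\ln N$ standard deviations of the corresponding mean, and*
$$\Big\|\sum_{j\in D}\boldsymbol\xi^\dagger_j\Big\|\ge4\rho\quad\text{for every non-empty }D\subseteq\mathbb I_m. \tag{6}$$
2. *Encode each entry by its own measurable map $\mathbb R\to\{0,1\}^{N^3}$. For any circuit with at most $T_{\rm LWE}(d,N)-N^{K}$ gates, the acceptance probabilities on the encodings of $\boldsymbol\Xi$ and $\boldsymbol\Xi^\dagger$ differ by at most $2/N$.*

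After this replacement, a selection with $\|\mathbf r\|\le\rho$ is the unique global minimizer, so a necessary condition accepts it. The condition cannot notice the replacement. It must therefore also accept that selection, w.h.p., in the original instance.

*Remark 2* Several ingredients are borrowed. Gaussian vectors hiding a periodic structure come from continuous LWE [4,10]. The noisy low-rank matrix in the proof is the lossy LWE matrix of [9]. Undetectable uniqueness is the idea behind somewhere statistically binding hashing [13]. Quiet planting was used against certification algorithms in [1]. Indicator rows are stacked on Gaussian rows in [11], and the exponent $1/2$ found below has a counterpart for perceptron search in [22]. Here these ideas are combined to remove all competitors of a given support, which is what a bound on arbitrary necessary conditions requires.

## 5 Quantifying Optimal Points

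### 5.1 Arbitrary Conditions

Our main result is proved in Appendix D.

**Theorem 2** *Consider Model U or Model W under (3). Let $\mathcal C$ be any necessary condition of cost at most $T_{\rm LWE}(d,N)-N^{K}$. Then, w.h.p.,*

$$\#\mathcal C\ \ge\ Z\,N^{-5d}\,(Kk\ln N)^{-n/2}. \tag{7}$$

*In Model U, at least this many accepted points have the same sparsity as the global minimizer and a data term at least $k^{k/(20n)}$ times as large.*

### 5.2 Conditions of the Hierarchy

The next result uses no complexity assumption. It is proved in Appendix E.

**Theorem 3** *Under (3), the following hold w.h.p.*

1. *In both models, the selections have pairwise distinct values, and $F_0$ has a unique global minimizer.*
2. *In Model U, at most $Z(Kn/k)^{n/2}$ points are swap optimal.*
3. *In Model W, at most $Z(Kn/k)^{n/2}$ points satisfy (2), whereas $(1-o(1))Z$ points are L-stationary.*

We measure the restrictiveness of a condition by $R(\mathcal C)=\ln(Z/\#\mathcal C)$.

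**Corollary 1 (Elementary conditions are optimal)** *In Model U, let $\mathcal C_0$ be swap optimality. In Model W, let $\mathcal C_0$ be strict local optimality for CEL0, or any of the three support-based conditions of Section 2. Take $d=\lfloor n/\ln N\rfloor$, and let $\mathcal C$ be any tractable necessary condition.*

1. *Assume (H2), $n=k^{o(1)}$ and $\ln n/\ln\ln k\to\infty$. Then, w.h.p.,*
$$R(\mathcal C_0)=\big(\tfrac12+o(1)\big)\,n\ln k\qquad\text{and}\qquad R(\mathcal C)\le(1+o(1))\,R(\mathcal C_0).$$
2. *Assume (H1) and $n=\lceil k^a\rceil$ with $a\in(0,1)$. Then, w.h.p., $R(\mathcal C)\le\big(\frac1{1-a}+o(1)\big)R(\mathcal C_0)$.*

*Proof.* In both cases $T_{\rm LWE}(d,N)$ is superpolynomial, and $N^{5d}\le e^{5n}$. Theorem 2 gives $R(\mathcal C)\le\frac n2(\ln k+\ln\ln N)+O(n)$, and this also applies to $\mathcal C_0$. Theorem 3 gives $R(\mathcal C_0)\ge\frac n2\ln(k/n)-O(n)$. □

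Table 1 collects the counts. Its first three entries for Model U follow from Proposition 1. Indeed, every selection satisfies (2) strictly, and (2) implies L-stationarity.

**Table 1:** Number of points kept in the setting of Corollary 1(1). We write $Z_*=Z\,k^{-(1/2+o(1))n}$.

| Condition | Model U | Model W |
|---|---|---|
| Strict local optimality for $F_0$ | $Z^{1+o(1)}$ | $Z$ |
| L-stationarity | $Z^{1+o(1)}$ | $(1-o(1))Z$ |
| Strict local optimality for CEL0 | $Z^{1+o(1)}$, at least $Z$ | $Z_*$ |
| Insertion–deletion optimality | $Z$ | $Z_*$ |
| Swap optimality | $Z_*$ | $Z_*$ |
| **Any tractable necessary condition** | **at least $Z_*$** | **at least $Z_*$** |
| Global optimality | $1$ | $1$ |

## 6 Restrictiveness versus Cost

Call an instance of size $2N\times N$ *generic* if it has $2^N$ strict local minimizers with pairwise distinct values. Define

$$\Psi(N,T)=\min_{\mathcal C}\ \max_{\text{generic instances}}\#\mathcal C,$$

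where $\mathcal C$ ranges over the necessary conditions of cost $T$. The next theorem is proved in Appendix F.

**Theorem 4** *For $T\ge N^K$, one has $\Psi(N,T)\le\lceil2^NN^K/T\rceil$. Conversely, fix $a\in(0,1/2)$.*

1. *Under (H3), $\Psi(N,T)\ge2^N\,T^{-O(\ln N)}$ for $2^{N^a}\le T\le2^{N^{1-a}}$.*
2. *Under (H2), $\Psi(N,T)\ge2^{N-(\ln N)^{O(1)}}$ for polynomial $T$.*
3. *Under (H1), $\Psi(N,T)\ge2^{N-N^a}$ for polynomial $T$.*

The upper bound comes from comparing the candidate with a fixed list of random supports. For $T=2^{N^t}$ with $0<t<1$, assertion 1 identifies the optimal worst-case reduction factor as $2^{N^{t+o(1)}}$. At this scale, no use of the structure of (1) improves on blind comparison.

## 7 Discussion

*Exact Relaxations and Screening Rules.* Consider any relaxation of $F_0$, separable or not, for which a unique global minimizer remains stationary and stationarity can be tested in polynomial time. It defines a tractable necessary condition, so it has at least the number (7) of stationary points. The same bound applies to the supports left by a polynomial-time safe screening rule. It also applies to the points that a given polynomial-time heuristic fails to improve.

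*Greedy versus Variational Approaches.* The inclusions of [20] place support-based conditions above CEL0. In Model W, this advantage vanishes to leading order, while CEL0 improves substantially on L-stationarity. In Model U, neither CEL0 nor insertions and deletions discard any selection. Swaps do, and in the setting of Corollary 1(1) no further tractable test adds to them at leading order.

*Scope.* Both models are structured, and Model W places all amplitudes near the threshold. We do not obtain the analogue of Theorem 2 for the i.i.d. or Toeplitz matrices simulated in [20]. Our results concern exact optimality: the term $\lambda k$ dominates (5), so the accepted selections have objective values close to the minimum. Two quantitative gaps also remain. These are the factor $1/(1-a)$ in Corollary 1 and the factor $\ln N$ in Theorem 4.

# Appendices

## A Preliminary Lemmas

In $\mathbb R^n$, an inscribed cube and Stirling's formula give

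$$(2t/\sqrt n)^n\le\operatorname{vol}\mathcal B(\mathbf 0,t)\le(4.2\,t/\sqrt n)^n. \tag{8}$$

By (3), $\|\mathbf g_j\|^2\le n\ln^2N\le k$ always holds. We call $\mathbf G^\circ$ *unclipped* if all its entries lie in $[-\ln N,\ln N]$. In that case, $\mathbf G$ and $\mathbf G^\circ$ differ entrywise by at most $2^{-N^2}$.

Gaussian and chi-square tail bounds show that, w.h.p.,

$$\mathbf G^\circ\text{ is unclipped},\qquad \|\mathbf g_j\|^2,\ \|\mathbf g_j^\circ\|^2\le2n\ \text{ for all }j,\qquad\|\mathbf v\|\le2\sqrt{kn}. \tag{9}$$

In Model W, let $\mathcal V=\tau\mathbb Z^n\cap\mathcal B(\mathbf 0,2\sqrt{kn})$. The cubes of side $\tau$ centered at these points lie in $\mathcal B(\mathbf 0,3\sqrt{kn})$. Hence

$$\#\mathcal V\le(13\sqrt k/\tau)^n\le N^{5d}(Kk\ln N)^{n/2}. \tag{10}$$

Each bin $b$ has a set of *options*. It is $\mathcal O_b=\{c_b\mathbf g_j:b(j)=b\}$ in Model U and $\mathcal O_b=\{\mathbf 0,\mathbf g_b\}$ in Model W. A selection picks one option $\mathbf o_b$ per bin, and $\mathbf r=\mathbf v-\sum_b\mathbf o_b$.

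**Lemma 1** *W.h.p. the following holds. For every selection and every unit vector $\mathbf u$ with $\langle\mathbf r,\mathbf u\rangle\ge0$, there are a bin $b$ and an option $\mathbf o\in\mathcal O_b$ such that $\langle\mathbf o-\mathbf o_b,\mathbf u\rangle>1/4$.*

*Proof.* Let $\Phi(\mathbf u)=\sum_b\max_{\mathbf o\in\mathcal O_b}\langle\mathbf o,\mathbf u\rangle$, and define $\Phi^\circ$ in the same way from $\mathbf G^\circ$.

For a fixed unit vector $\mathbf u$, each term of $\Phi^\circ(\mathbf u)$ has mean at least $1/\sqrt{2\pi}>0.39$. Also, $\Phi^\circ(\mathbf u)$ is a $2\sqrt k$-Lipschitz function of $\mathbf G^\circ$ in the Frobenius norm. Gaussian concentration gives $\mathbb P(\Phi^\circ(\mathbf u)<0.36k)\le e^{-k/K}$.

Take a union bound over a $(1/k)$-net of the sphere with at most $(3k)^n=e^{o(k)}$ points. Since $\Phi$ is $2k^{3/2}$-Lipschitz in $\mathbf u$, w.h.p. $\Phi\ge k/3$ on the whole sphere.

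If the conclusion failed for some selection and some $\mathbf u$, then (9) would give

$$\Phi(\mathbf u)\le\langle\mathbf v-\mathbf r,\mathbf u\rangle+k/4\le2\sqrt{kn}+k/4<k/3,$$

a contradiction. □

In Model U, let $\mathbf X_\omega=\sum_{j\in\omega}c_{b(j)}\mathbf g^\circ_j$. For each selection, this vector has law $\mathcal N(\mathbf 0,\nu^2\mathbf I)$, where $\nu^2=\|\mathbf c\|^2\in[k,4k]$.

**Lemma 2** *In Model U, let $\mathcal D\subseteq\mathcal B(\mathbf v,\rho)$ be a Borel set with $p=\mathbb P(\mathbf X_\omega\in\mathcal D)\ge k^{-k/16}$. W.h.p., the number of selections with $\mathbf X_\omega\in\mathcal D$ is $(1+o(1))Zp$.*

*Proof.* Draw two independent uniform selections $\omega,\omega'$. The number $J$ of their common indices is binomial with parameters $(k,1/k)$. Given the selections, $\mathbf X_\omega$ and $\mathbf X_{\omega'}$ have coordinatewise correlation $\kappa\in[0,4J/k]$.

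For $\kappa\le1/2$, the ratio of their joint density to the product of the marginal densities at $(\mathbf u,\mathbf u')\in\mathcal D^2$ is

$$(1-\kappa^2)^{-n/2}\exp\frac{2\kappa\langle\mathbf u,\mathbf u'\rangle-\kappa^2(\|\mathbf u\|^2+\|\mathbf u'\|^2)}{2\nu^2(1-\kappa^2)}\le e^{3n\kappa}.$$

Here we used $2\langle\mathbf u,\mathbf u'\rangle\le\|\mathbf u\|^2+\|\mathbf u'\|^2\le4n\nu^2$. The second moment of the count, divided by $(Zp)^2$, is therefore at most

$$\mathbb E\,e^{12nJ/k}+\frac{\mathbb P(J>k/8)}{p}\le\exp\big(e^{12n/k}-1\big)+2^kk^{-k/16}=1+o(1).$$

Chebyshev's inequality concludes. □

## B Proof of Proposition 1

From $\|\mathbf g_j\|^2\le k$, every selection satisfies $\varepsilon^2\|\mathbf G_\omega\|^2\le k^{-2}$ and $\|\mathbf r\|\le3k^{3/2}$. This gives the inequalities in (5).

Write $x_j=c_{b(j)}+\delta_j$ for $j\in\omega$. The part of $\|\mathbf A\mathbf x-\mathbf y\|^2$ that depends on $\boldsymbol\delta$ is

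$$\|\boldsymbol\delta\|^2+\varepsilon^2\|\mathbf r-\mathbf G_\omega\boldsymbol\delta\|^2.$$

Its minimizer is $\boldsymbol\delta=\varepsilon^2\mathbf G_\omega^T\mathbf w$. At that point $\mathbf r-\mathbf G_\omega\boldsymbol\delta=\mathbf w$, and the value is $\varepsilon^2\langle\mathbf r,\mathbf w\rangle$. The remaining terms of $V(\omega)$ add up to $\lambda k$. In Model W, this is because each omitted index costs $1/2=\lambda$. This proves (5).

Moreover,

$$x_j=c_{b(j)}+\varepsilon^2\langle\mathbf g_j,\mathbf w\rangle,\qquad|\varepsilon^2\langle\mathbf g_j,\mathbf w\rangle|\le3k^{-2}. \tag{11}$$

So the support of $\mathbf x$ is exactly $\omega$. The columns of $\mathbf A_\omega$ are independent, hence $\mathbf x$ is a strict local minimizer.

In Model U, let $\omega$ now be arbitrary, and let $\mu(\omega)$ be the sum of $c_b^2/2$ over the bins that $\omega$ misses. Then

$$\mu(\omega)\le V(\omega)-\lambda\,\#\omega\le\mu(\omega)+\frac{9}{2k}.$$

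For the upper bound, use one atom with amplitude $c_b$ in each bin that $\omega$ meets.

Since $5/k\le\lambda\le1/4$, inserting an index into a missed bin strictly decreases $V$. Inserting one into a bin already met strictly increases $V$. The last two assertions follow. □

## C Proof of Theorem 1

### C.1 Construction

Let $\theta=(\ln N)^{-1/2}$. For an entry $\xi$ of $\boldsymbol\Xi$, let $f$ be the density of $\xi/\theta\bmod1$. The variance of $\xi/\theta$ is at least $\ln N$, so the Fourier series of $f$ gives

$$\sup|f-1|\le2\sum_{t\ge1}N^{-2\pi^2t^2}\le N^{-19}. \tag{12}$$

Given a matrix $\mathbf H\in\mathbb Z_q^{n\times m}$, define a random matrix $\boldsymbol\Xi(\mathbf H)$ as follows. Draw $z_l$ and $U_{lj}$, for $l\in\mathbb I_n$ and $j\in\mathbb I_m$, independently and uniformly in $[0,1)$. Then draw the entries independently. Entry $(l,j)$ follows the law of $\xi_{lj}$ conditioned on

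$$\xi_{lj}/\theta\equiv z_l+(H_{lj}+U_{lj})/q\pmod 1. \tag{13}$$

This conditional law is discrete. Each point of the prescribed coset has mass $\theta/f$ times its Gaussian density, where $f$ is evaluated at the right-hand side of (13).

Set $\boldsymbol\Xi^\dagger=\boldsymbol\Xi(\mathbf H^\dagger)$, where

$$H^\dagger_{lj}=\langle\mathbf s_l,\mathbf p_j\rangle+\chi_{lj}\bmod q.$$

Here the $\mathbf s_l$, $\mathbf p_j$ and $\chi_{lj}$ are independent and distributed as in Definition 2.

### C.2 Proof of Assertion 1

By (12), each conditional mass is at most $2\theta$ times the Gaussian density. So an entry deviates by more than $\ln N$ standard deviations with probability at most $4e^{-(\ln N-1)^2/2}$. A union bound over the entries proves the first claim.

Let $\mathbf S$ have rows $\mathbf s_l$, and put $\eta=q^{-d/n}/9$. Fix $t\in\mathbb I_N$ and $\mathbf p\in\mathbb Z_q^d$. The vector $t\mathbf z+\mathbf S\mathbf p/q$ is uniform modulo $\mathbb Z^n$. By (8), it lies within distance $\eta\sqrt n$ of $\mathbb Z^n$ with probability at most $2^{-n}q^{-d}$. Thus, with probability at least $1-N2^{-n}$,

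$$\operatorname{dist}\big(t\mathbf z+\mathbf S\mathbf p/q,\ \mathbb Z^n\big)>\eta\sqrt n\qquad\text{for all }t\in\mathbb I_N,\ \mathbf p\in\mathbb Z_q^d. \tag{14}$$

W.h.p. we also have $|\chi_{lj}+U_{lj}|\le N^2$ for all $l,j$. Summing (13) over a non-empty set $D$ gives

$$\frac1\theta\sum_{j\in D}\boldsymbol\xi_j^\dagger\equiv(\#D)\,\mathbf z+\frac1q\,\mathbf S\sum_{j\in D}\mathbf p_j+\boldsymbol\zeta\pmod{\mathbb Z^n},\qquad\|\boldsymbol\zeta\|\le\sqrt n\,N^{-2}.$$

Since $d\le n/5$, we have $\eta\ge1/(9N)$, and hence $N^{-2}\le\eta/10$. By (14), the sum $\sum_{j\in D}\boldsymbol\xi_j^\dagger$ has norm at least $0.9\,\theta\eta\sqrt n=4\rho$.

### C.3 Proof of Assertion 2

Let $\mathbf H$ be uniform. The right-hand sides of (13) are then independent and uniform modulo 1. By (12), $\boldsymbol\Xi(\mathbf H)$ and $\boldsymbol\Xi$ are within total variation distance $N^{-17}$.

It remains to exclude an advantage of $1/N$ between $\boldsymbol\Xi(\mathbf H)$ and $\boldsymbol\Xi(\mathbf H^\dagger)$. Suppose that a circuit of the stated size has this advantage.

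Realize each conditional draw by means of an auxiliary uniform variable. By averaging, fix these variables, $\mathbf z$ and the $U_{lj}$ without reducing the advantage. The encoding of entry $(l,j)$ is now a function of $H_{lj}$ alone. A table with $q=N^5$ entries computes it. So $N^{O(1)}$ additional gates give a circuit that distinguishes $\mathbf H$ from $\mathbf H^\dagger$.

Replace the rows of $\mathbf H^\dagger$ by uniform rows, one at a time. At some step, the acceptance probability changes by at least $1/(nN)\ge N^{-2}$. Place the LWE challenge in that row. Generate the other rows from the challenge vectors $\mathbf p_j$ and from random choices that are again fixed by averaging.

For a suitable absolute $K$, the resulting circuit has fewer than $T_{\rm LWE}(d,N)$ gates. This contradicts Definition 2. □

## D Proof of Theorem 2

### D.1 Proof for Model U

Let $\mathcal D=\{\mathbf u:\rho/2\le\|\mathbf u-\mathbf v\|\le\rho\}$. We first show that, uniformly over selections $\omega$,

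$$\mathbb P(\mathcal C\text{ rejects }\omega\mid\mathbf X_\omega\in\mathcal D)=o(1). \tag{15}$$

Given $\mathbf X_\omega=\mathbf u\in\mathcal D$, each selected column $\mathbf g_i^\circ$ is Gaussian. Its mean $c_{b(i)}\mathbf u/\nu^2$ has norm at most 1, and its coordinate variances are at most 1. So the selected columns are unclipped with conditional probability $1-o(1)$. Fix any such values of them.

For $j\notin\omega$, let $i(j)$ be the selected index in the bin of $j$, and set

$$\boldsymbol\xi_j=c_{b(j)}\big(\mathbf g_j^\circ-\mathbf g^\circ_{i(j)}\big).$$

These vectors satisfy the hypotheses of Theorem 1. Each unfixed entry of $\mathbf G$ is a function of one entry of $\boldsymbol\Xi$. Build a modified instance by applying the same functions to $\boldsymbol\Xi^\dagger$.

By assertion 1, the modified matrix is w.h.p. unclipped and (6) holds. Every other selection $\omega'$ then satisfies

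$$\|\mathbf v-\mathbf X_{\omega'}\|=\Big\|\mathbf v-\mathbf X_\omega-\sum_{j\in\omega'\setminus\omega}\boldsymbol\xi_j^\dagger\Big\|\ge3\rho.$$

After rounding, $\|\mathbf r(\omega)\|\le1.1\rho$ and $\|\mathbf r(\omega')\|\ge2.9\rho$. By Proposition 1, $\omega$ is the only minimizer of $V$, so $\mathcal C$ accepts it. Assertion 2 transfers this acceptance probability to the original instance, which proves (15).

Next we count. The density of $\mathbf X_\omega$ on $\mathcal B(\mathbf v,\rho)$ is at least $(8\pi k)^{-n/2}e^{-n}$. The set $\mathcal D$ has at least half the volume of that ball. By (4) and (8),

$$p=\mathbb P(\mathbf X_\omega\in\mathcal D)\ge N^{-5d}(Kk\ln N)^{-n/2}\ge k^{-4n}.$$

By Lemma 2, w.h.p. $(1+o(1))Zp$ selections have $\mathbf X_\omega\in\mathcal D$. By (15) and Markov's inequality, w.h.p. only $o(Zp)$ of them are rejected. This proves (7).

Finally, let $\rho_0=\rho\,k^{-k/(32n)}$. The same density bound gives

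$$\mathbb P\big(\mathbf X_\omega\in\mathcal B(\mathbf v,\rho_0)\big)\ge k^{-4n-k/32}\ge k^{-k/16}.$$

By Lemma 2, w.h.p. some selection has $\|\mathbf r\|\le2\rho_0$. The accepted selections counted above have $\|\mathbf r\|\ge0.4\rho$. By (5), the ratio of their data terms to that of the global minimizer is at least $k^{k/(16n)}/30\ge k^{k/(20n)}$.

### D.2 Proof for Model W

Fix $\omega^\star$. Put $\boldsymbol\xi_j=-\mathbf g^\circ_j$ for $j\in\omega^\star$, and $\boldsymbol\xi_j=\mathbf g_j^\circ$ otherwise. The vector $\mathbf v$ is computed from $\mathbf G$ with $N^{O(1)}$ gates, and $\|\mathbf r(\omega^\star)\|\le\rho/2$ always holds.

Consider the instance built from $\boldsymbol\Xi^\dagger$. W.h.p. it is unclipped, and then, up to a rounding error $o(\rho)$,

$$\mathbf r(\omega)=\mathbf r(\omega^\star)-\sum_{j\in\omega\triangle\omega^\star}\boldsymbol\xi^\dagger_j.$$

By (5) and (6), $\omega^\star$ is w.h.p. the only minimizer of $V$. Assertion 2 shows that $\mathcal C$ accepts $\omega^\star$ w.h.p. in Model W itself.

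Now fix $\mathbf G$ and a number $t$. The instance depends on $\omega^\star$ only through $\mathbf v$. Each $\mathbf v\in\mathcal V$ for which $\#\mathcal C\le t$ accounts for at most $t$ accepted values of $\omega^\star$. Therefore

$$\mathbb P(\omega^\star\text{ is accepted},\ \mathbf v\in\mathcal V,\ \#\mathcal C\le t)\le2^{-N}\,t\,\#\mathcal V.$$

Take $t=2^{N-n}/\#\mathcal V$, so that the right-hand side is $2^{-n}$. The first two events hold w.h.p., hence $\#\mathcal C>t$ w.h.p. The bound (7) follows from (10). □

## E Proof of Theorem 3

### E.1 Absence of Ties

Fix a value of $\mathbf v$ and two distinct selections $\omega,\omega'$, labelled so that some $j$ lies in $\omega\setminus\omega'$. After clearing the two determinants in (5), the equation $V(\omega)=V(\omega')$ is polynomial of degree at most $4n$ in $\mathbf G$.

It is not an identity. Indeed, $V(\omega')$ does not depend on $\mathbf g_j$, while $V(\omega)-\lambda k$ vanishes for exactly one value of $\mathbf g_j$.

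Conditionally on $\mathbf G^\circ$ being unclipped, the entries of $\mathbf G$ are independent, and each takes any given value with probability at most $2^{-N^2}$. By the Schwartz–Zippel lemma, the equation holds with probability at most $4n2^{-N^2}$.

Take a union bound over the at most $4^N$ pairs and, in Model W, over $\mathbf v\in\mathcal V$. Uniqueness of the global minimizer then follows from Proposition 1.

### E.2 Swap Optimality in Model U

Assume (9) and the conclusion of Lemma 1. By Proposition 1, a swap optimal support is a selection. If its residual $\mathbf r$ is non-zero, apply Lemma 1 with $\mathbf u=\mathbf r/\|\mathbf r\|$. This gives a swap whose residual $\mathbf r'$ satisfies

$$\|\mathbf r'\|^2\le\|\mathbf r\|^2-\|\mathbf r\|/2+32n.$$

On the other hand, swap optimality and (5) give

$$\|\mathbf r'\|^2\ge(1-k^{-2})\|\mathbf r\|^2\ge\|\mathbf r\|^2-3k^{-1/2}\|\mathbf r\|.$$

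Hence $\|\mathbf r\|\le65n$, and so $\|\mathbf v-\mathbf X_\omega\|\le66n$.

The density of $\mathbf X_\omega$ is at most $(2\pi k)^{-n/2}$. By (8), the expected number of selections with this property is at most $Z(Kn/k)^{n/2}$. Markov's inequality, with a factor $2^n$ absorbed into $K$, proves assertion 2.

### E.3 The Inequalities (2) in Model W

The last $n$ coordinates of $\mathbf y-\mathbf A\mathbf x$ equal $\varepsilon\mathbf w$. With (11), this gives

$$x_i=1+\varepsilon^2\langle\mathbf g_i,\mathbf w\rangle\quad(i\in\omega),\qquad\langle\mathbf a_j,\mathbf y-\mathbf A\mathbf x\rangle=1+\varepsilon^2\langle\mathbf g_j,\mathbf w\rangle\quad(j\notin\omega). \tag{16}$$

All these numbers are positive. Also, $\|\mathbf a_j\|^2=1+\varepsilon^2\|\mathbf g_j\|^2$ and $2\lambda=1$.

For $t\ge0$, we have $(1+t)^{-1/2}\ge1-t/2$ and $(1+t)^{1/2}\le1+t/2$. So (2) and (9) imply

$$\langle\mathbf o-\mathbf o_b,\mathbf w\rangle\le\|\mathbf g_b\|^2/2\le n\qquad\text{for all }b\text{ and all }\mathbf o\in\mathcal O_b.$$

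If $\mathbf w\ne\mathbf 0$, Lemma 1 with $\mathbf u=\mathbf w/\|\mathbf w\|$ yields $\|\mathbf w\|\le4n$. In all cases $\|\mathbf r\|\le5n$, and thus

$$\Big\|\sum_{j\in\omega^\star}\mathbf g_j^\circ-\sum_{j\in\omega}\mathbf g_j^\circ\Big\|\le6n.$$

If $\#(\omega\triangle\omega^\star)\ge N/4$, this event has probability at most $(Kn/N)^{n/2}$, by (8). By Hoeffding's inequality, the other supports number at most $2^Ne^{-N/8}\le2^N(n/N)^{n/2}$. Markov's inequality concludes as before.

### E.4 L-Stationarity in Model W

Here $L=1+\varepsilon^2\|\mathbf G\|^2$. By (16), $\omega$ is L-stationary as soon as $|\langle\mathbf g_i,\mathbf w\rangle|\le\|\mathbf G\|^2/3$ for all $i$. The first row of $\mathbf G$ shows that $\|\mathbf G\|^2\ge N/2$ w.h.p.

Fix $\omega$ and $\omega^\star$. Since $\|\mathbf w-\mathbf r\|\le3k^{-1/2}$, on the event (9) we have

$$\langle\mathbf g_i,\mathbf w\rangle=\Big\langle\mathbf g_i^\circ,\sum_{j\in(\omega\triangle\omega^\star)\setminus\{i\}}\pm\,\mathbf g_j^\circ\Big\rangle+O(n),$$

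with deterministic signs.

Given $\mathbf g_i^\circ$ with $\|\mathbf g_i^\circ\|^2\le2n$, the first term is a centered Gaussian of variance at most $2N^2/\ln^2N$. Its absolute value exceeds $N/7$ with probability $o(1/N)$. So each $\omega$ is L-stationary with probability $1-o(1)$, uniformly in $\omega$. Markov's inequality, applied to the number of exceptions, completes the proof. □

## F Proof of Theorem 4

*Upper bound.* Given supports $\omega_1,\dots,\omega_J$, accept $\omega$ when $V(\omega)\le\min_iV(\omega_i)$. This condition accepts every global minimizer. It costs $JN^{O(1)}$ gates, using exact linear algebra.

An instance is described by at most $N^6$ bits. Let $J\ge N^6$, and draw the $\omega_i$ independently and uniformly. For a fixed generic instance, they all miss its $\lceil2^NN^6/J\rceil$ best supports with probability at most $e^{-N^6}$.

By a union bound, some fixed list meets these best supports for every generic instance. The corresponding condition accepts at most $\lceil2^NN^6/J\rceil$ points. Taking $J$ as large as the cost $T$ allows gives the bound.

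*Lower bounds.* Use Model W with $n=5d$, and append zero rows to $\mathbf A$ and $\mathbf y$ to reach $2N$ rows. By Proposition 1 and Theorem 3, the instance is w.h.p. generic. If $T+N^K\le T_{\rm LWE}(d,N)$, Theorem 2 gives

$$\Psi(N,T)\ge2^NN^{-10d}.$$

It remains to choose $d$.

- For assertion 1, take $d=\lceil(2/\gamma)\log_2T\rceil$, with $\gamma$ from (H3).
- For assertion 2, take $d=\lceil(\ln N)^{2/a_0}\rceil$, where $a_0$ is the constant of (H2).
- For assertion 3, take $d=\lceil N^{a/2}\rceil$.

In each case, (3) and the required inequality hold for large $N$. □
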